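# Learning probabilistic automata at a fixed significance level

Claude

*Autonomous unpublished manuscript*

**Abstract** The consistency results for ALERGIA require a significance level that decreases with the sample size N. In practice the level is usually fixed. We ask what the algorithm learns in that case. For a strongly connected system with at least one random transition, the prefix tree has order N^α nodes, for an explicit α < 1. We show that at almost every fixed level the learned model has N^{α−o(1)} states, so that state merging leaves the exponent unchanged. For a fair coin the exact order is N^α/log N. We then turn to model checking. If the system always terminates in uniquely labeled states, the learned probabilities still converge, uniformly over all of LTL. Neither condition can be dropped. In particular, for a seven-state Markov chain, a reachability property of arbitrarily small probability is estimated to hold with probability one, and this happens with probability close to one for all large N.

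**Keywords** Probabilistic automata learning · State merging · Probabilistic model checking

## 1 Introduction

State merging is a standard method for learning probabilistic automata from observed system behavior. The ALERGIA algorithm (Carrasco and Oncina 1994) stores the data in a prefix tree, and merges two nodes when a statistical test finds no difference between their subtrees. Its only parameter is the significance level ε of the test.

Mao et al. (2016) study the learned automaton as a basis for model checking. With N strings and ε = N^{−r}, r ≥ 1, they prove that the true structure is identified and that the probabilities of linear time temporal logic (LTL) properties converge. Many of their experiments, however, use the constant level ε = 0.5. At that level their prefix trees grow like N^{0.65} and N^{0.8}, the learned models grow like N^{0.27} and N^{0.4}, and the estimated probabilities appear to converge.

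These observations suggest that a fixed level gives up exact identification, but still yields a model that is polynomially smaller than the tree and asymptotically correct for verification. In this paper we show that both conclusions fail in general, and we identify a class of systems for which the second one holds.

### 1.1 Related work

Identification in the limit by ALERGIA-like algorithms is studied by Carrasco and Oncina (1999), de la Higuera and Thollard (2000) and Mao et al. (2016). These analyses choose the level so that the relevant tests eventually make no errors. They do not describe the output when errors persist. Clark and Thollard (2004) obtain PAC guarantees for a different algorithm, which only tests nodes with large counts. Kermorvant and Dupont (2002) propose other tests to deal with small counts.

The use of learned models for verification is evaluated empirically by Wang et al. (2017) and Tappler et al. (2019). A constant level, ε = 0.05, is the default in the AALpy library (von Berg and Aichernig 2025). We know of no earlier result on the growth of the model, or on its model checking error, at a fixed level.

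Two of our tools are borrowed. The exponent α is obtained by the Perron eigenvector argument for graph-directed constructions (Mauldin and Williams 1988); compare the power laws for random words in Conrad and Mitzenmacher (2004). Our upper bound adapts a method for counting the distinct subtrees of a random tree (Flajolet et al. 1997; Devroye 1998). The lower bound needs a different argument, because compatibility is not transitive and a node with little data can be compatible with very many others.

### 1.2 Contribution and outline

We analyze the algorithm as specified by Mao et al. (2016), where all tests use the counts of the original tree. Section 2 fixes notation. Section 3 determines the growth of the learned model, with consequences for running time and for the comparison with statistical model checking. Section 4 gives the positive and negative results on model checking, and Sect. 5 concludes. The technical part of the growth analysis is in the Appendix.

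## 2 Preliminaries

### 2.1 System models

A *deterministic labeled Markov decision process* (DMDP) 𝓜 has a finite state set Q, a start state, a finite input alphabet Σⁱⁿ, and a label for each state. On input a, state q moves with probability δ(q,a,σ) to a uniquely determined successor labeled σ. With a single input we have a *deterministic Markov chain* (DMC), and we omit the input from the notation. We write P^max_𝓜(φ) for the supremum, over all schedulers, of the probability of an LTL formula φ. Minimal probabilities are covered by negating φ.

A *letter* is a pair aσ. A word x of letters is *possible* from q if all its steps have positive probability, and it then leads to a state qx.

We assume that all states are reachable and that 𝓜 is minimal. That is, for distinct states q, q′ with the same label, there are a word x possible from both and a letter aσ such that δ(qx,a,σ) ≠ δ(q′x,a,σ). Minimization changes neither the data nor the probabilities of formulas.

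A state is *random* if some input has two possible outputs there. It is *live* if a random state can be reached from it in zero or more steps, and *dead* otherwise.

### 2.2 Data representation

The data consist of N independent words obtained by *geometric sampling*. Before each step the run stops with probability λ ∈ (0,1), and otherwise it receives a uniformly random input.

The *weight* of the letter aσ at q is (1−λ)δ(q,a,σ)/|Σⁱⁿ|. The weight π_q(x) of a word is the product of the weights of its letters along the run from q, and is zero if x is not possible. Positive letter weights lie in an interval [μ, 1−λ] with μ > 0.

A *node* is a word w that is possible from the start state. It has a state q(w), a label, and a weight π(w). Let c(w) be the number of sampled words with prefix w. Its expectation m(w) = Nπ(w) is the *mass* of w, and

$$\sum_w m(w)=N/\lambda. \tag{1}$$

The prefix tree T_N consists of the nodes with c(w) > 0. We put

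$$n(w,a)=\sum_\sigma c(wa\sigma),\qquad \hat p(w,a,\sigma)=c(wa\sigma)/n(w,a).$$

Two words are *incomparable* if neither is a prefix of the other. An *antichain* is a set of pairwise incomparable words.

We sometimes use the *Poisson model*, in which the sample size is Poisson with mean N. There the counts of disjoint sets of words are independent, and hence so are the subtrees at the nodes of an antichain. The sample size equals N with probability of order N^{−1/2}. Thus an event of probability O(1/N) in the Poisson model has probability o(1) for a sample of size N.

The symbols c and C, without arguments, denote positive constants that do not depend on N. *With high probability* means with probability tending to one.

### 2.3 ALERGIA

Fix ε ∈ (0,2) and let θ = (½ ln(2/ε))^{1/2}. Nodes u and v are *compatible* if they have the same label and

$$|\hat p(ux,a,\sigma)-\hat p(vx,a,\sigma)|<\frac{\theta}{\sqrt{n(ux,a)}}+\frac{\theta}{\sqrt{n(vx,a)}} \tag{2}$$

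for all x, a, σ for which both counts are positive. Put n₀ = ⌈16θ²⌉. If both counts are at least n₀, then a difference of 1/2 violates (2).

Initially the root is *red*. A non-red successor of a red node in the current automaton is *blue*. The algorithm repeatedly processes the first blue node, where nodes are ordered, as usual, by length and then lexicographically. The node is either promoted to red or merged into a red node. A merge redirects its incoming edge and folds its subtree into the automaton.

The output 𝓜_N has the red nodes as states and the normalized counts as probabilities. Inputs never observed at a state may be completed arbitrarily. We write |𝓜_N| for the number of red nodes, and use the following properties.

- **(A1)** A processed node is merged into the first compatible red node, and is promoted if there is none. In particular, red nodes are pairwise incompatible.
- **(A2)** A child in T_N of a red node is blue from the promotion of its parent until it is processed.
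- **(A3)** A transition observed after the word w is counted at the state of 𝓜_N to which w leads. This state has the label of w.

Suppose that all proper ancestors of v ∈ T_N become red. Until v is processed, v or one of its ancestors is blue. Hence *every node that is red when v is processed precedes v*.

**Lemma 1** *For every d, almost surely the following hold for all large N.*

1. *Every node w with |w| ≤ d leads in 𝓜_N to a red node with state q(w).*
2. *If q is dead, then the first node r_q with state q is the only red node with that state.*

*Proof* We may assume d ≥ |Q|. By minimality and the strong law of large numbers, eventually all nodes of length at most d are in T_N, and compatible nodes among them have the same state.

For (1), we show by induction on k ≤ d that a node of length k leads to a red node u with the correct state, and that all nodes promoted up to and including u have length at most k. Let k < d and let ℓ be a possible next letter. By (A2), all nodes promoted before uℓ is processed have length at most k+1. The node uℓ is then promoted, or merged into one of these nodes, which must have the same state.

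For (2), note that every prefix of a node r_q is itself the first node with its state. By induction all r_q are red, since they have length less than |Q| and all preceding nodes have other states. Two nodes with the same dead state are always compatible, so (A1) gives uniqueness. □

## 3 Size of the learned model

**Definition 1** 𝓜 is *branching* if its live states are strongly connected and some live state has two letters leading to live states. It is *balanced* if, in addition, all letters between live states have the same weight.

Every strongly connected model with a random state is branching. For a branching model, let W_s be the matrix on the live states with entries

$$W_s(q,q')=\sum_{\ell:\ q\ell=q'}\pi_q(\ell)^s .$$

Its spectral radius is continuous and strictly decreasing in s. It exceeds 1 at s = 0 and is at most 1−λ at s = 1. We define α ∈ (0,1) as the value of s at which it equals 1.

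We need to exclude levels at which an empirical frequency can lie extremely close to the boundary of the test.

**Definition 2** The level ε is *non-resonant* for 𝓜 if there is a function γ(n) = cn^{−D}, with c ≤ 1 and D > 0, such that

$$\Big|\,|k/n-p|-\theta/\sqrt n\,\Big|\ge\gamma(n)$$

for all integers n ≥ 1 and 0 ≤ k ≤ n, and all values p of δ.

The left-hand side equals |b−θ|/√n, where b = |k−np|/√n. For each n there are O(n) such numbers b. The Borel–Cantelli lemma, applied to intervals of radius n^{−3} around them, shows that *almost every level is non-resonant*.

Moreover, *if the transition probabilities are rational, then every rational level is non-resonant*. In that case b² is rational with denominator O(n), and 2θ² is the logarithm of a rational number r > 1. Such a logarithm satisfies |ln r − i/j| ≥ cj^{−C} for all integers i and j ≥ 1 (Mahler 1932). Dividing |b²−θ²| by b+θ ≤ √n+θ gives the claim.

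**Theorem 1** *Let 𝓜 be branching and let ε ∈ (0,2) be fixed.*

1. *The expected number of live nodes in T_N is Θ(N^α), and E|𝓜_N| = O(N^α/log N).*
2. *Let ε be non-resonant. For every η ∈ (0,1), with high probability all live nodes of mass at least N^η are red. Consequently*
$$\frac{\log|\mathcal M_N|}{\log N}\to\alpha\quad\text{in probability.}$$
3. *If 𝓜 is balanced, then |𝓜_N| ≥ cN^α/log N with high probability, without any condition on ε.*

The theorem follows from Lemmas 3–7 in the Appendix.

*Example 1* The two-state model of a fair coin is balanced, with α = ln 2/ln(2/(1−λ)). For λ = 0.1 this gives α ≈ 0.87. At every fixed level, the learned model is smaller than the prefix tree only by a factor of order log N.

The theorem also bears on the running time, which is often observed to be linear in the data, and on the benefit of learning over model checking the normalized tree T_N directly.

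**Corollary 1** *Let 𝓜 be strongly connected with a random state, and let ε be non-resonant. The following hold, with o(1) terms that vanish in probability.*

1. *The main loop calls the compatibility test N^{2α+o(1)} times.*
2. *For every LTL formula φ whose only temporal operator is "next",*
$$|P^{\max}_{\mathcal M_N}(\varphi)-P^{\max}_{T_N}(\varphi)|\le N^{\alpha-1+o(1)}.$$

*Proof* Every pair of red nodes has been tested. Every processed node occupies its own edge out of a red node, so O(|𝓜_N|) nodes are processed. The number of calls is therefore Θ(|𝓜_N|²).

By Theorem 1(2) and (A3), with high probability only observations made at nodes of mass below N^η are moved to another node. By Lemma 3(2), the expected number of such observations is O(N^{α+η}). The probability of φ depends only on boundedly many nodes, which are all red and have at least cN observations of their own for each input. Markov's inequality gives (2). □

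Thus the running time is superlinear when α > 1/2. When α < 1/2, the learned model agrees with statistical model checking on these formulas up to o(N^{−1/2}), so merging does not reduce the sampling error to first order.

## 4 Consistency and convergence analysis

A model can be far too large and still give correct answers. We first identify a case where it does.

**Definition 3** 𝓜 *terminates visibly* if there is a set Q₀ of dead states, closed under transitions, such that

- every scheduler reaches Q₀ with probability one, and
- each state in Q₀ has a label that no other state has.

The slot machine of Mao et al. (2016) is of this kind, with Q₀ consisting of its *end* state.

**Theorem 2** *Let ε ∈ (0,2) be fixed. For every DMDP and every formula φ whose only temporal operator is "next", P^max_{𝓜_N}(φ) → P^max_𝓜(φ) almost surely. If 𝓜 terminates visibly, then almost surely*

$$\sup_{\varphi\in\mathrm{LTL}}|P^{\max}_{\mathcal M_N}(\varphi)-P^{\max}_{\mathcal M}(\varphi)|\to0 .$$

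*Proof* Fix a node w, an input a and a number d ≥ |w|. Consider the counts for a at the state of 𝓜_N to which w leads. By Lemma 1 and (A3), for large N all contributing nodes of length at most d have state q(w). Their pooled frequencies therefore converge to δ(q(w),a,·). They contribute at least n(w,a) ≥ cN observations, with c independent of d. All longer nodes together contribute at most N((1−λ)^{d+1}/λ + o(1)). Since d is arbitrary, the learned distribution converges to δ(q(w),a,·).

In both models we may regard a scheduler as a function of the word observed so far. For every k, the distributions of the first k steps then converge in total variation, uniformly over schedulers. This proves the first claim.

Now let 𝓜 terminate visibly. By Lemma 1(2), for large N each q ∈ Q₀ is represented by the single red node r_q, at which all inputs have been observed. By (A3) and the uniqueness of its label, all counts at r_q come from nodes with state q. Hence 𝓜_N behaves exactly like 𝓜 once Q₀ is reached. Since 𝓜 is finite, the probability of avoiding Q₀ for k steps tends to zero uniformly over schedulers. The distributions of entire runs therefore converge in total variation, again uniformly over schedulers. □

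We now show that neither condition in Definition 3 can be dropped.

*Example 2* For β, ξ ∈ (0,1), let 𝓓(β,ξ) be the following DMC with start state s.

| State | Label | Successors |
|---|---|---|
| s | S | g with probability 1−β, y with probability β |
| g | A | g |
| y | Y | z |
| z | A | z with probability 1−ξ, h with probability ξ |
| h, t | H, T | h, t, e with probability 1/3 each |
| e | E | e |

One may think of g as a sound device, and of z as a defective one that eventually fails by emitting H. The probability of ◇H is β. The chain terminates in {g,e}, and it would terminate visibly if g had a label of its own.

*Example 3* The DMDP 𝓦 has a start state labeled A and two absorbing states labeled H and T. The input *wait* stays at the start state. The input *toss* leads to H with probability 1/3 and to T otherwise. All labels are distinct, and P^max(◇H) = 1/3.

**Theorem 3** *Let ε ∈ (0,2) and λ ∈ (0,1) be fixed. For data from 𝓓(β,ξ) or from 𝓦,*

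$$\liminf_{N\to\infty}\ \Pr\big(P^{\max}_{\mathcal M_N}(\Diamond H)=1\big)>0, \tag{3}$$

*and almost surely the estimate equals 1 for infinitely many N. For 𝓓(β,ξ), the left-hand side of (3) tends to 1 as ξ → 0.*

In 𝓓, false rejections keep the copies of z apart until one of them has too little data to be distinguished from g. Merging it gives g a tiny probability of failure, and an infinite run turns this into certain failure.

For the proof, consider a node and an input for which H has probability 1/3. Call this pair *ordinary* if it has at least n₀ observations, at most half of which are H. Call it *extreme* if it has exactly n₀ observations, all of which are H. An ordinary pair and an extreme pair violate (2).

**Lemma 2** *In the Poisson model, consider independent pairs indexed by k = 0, 1, …, where the kth pair has at least b(1−λ)^{−k} expected observations and b > 0. They are all ordinary with probability at least a positive constant that depends only on b, λ and ε.*

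*Proof* A pair with mean ν ≥ b is ordinary with probability bounded away from zero. By Chernoff bounds, this probability is also at least 1 − Ce^{−cν}. The product of these lower bounds over k is positive. □

*Proof of Theorem 3* We begin with 𝓓. Let g₀ = A and z_i = YA^{i+1}. With high probability g₀ is the first red node labeled A, and its child is merged into it, forming a loop. Suppose that for some j the following hold.

- **(F1)** z_j is compatible with g₀.
- **(F2)** For some word x, the node z_jHx is extreme, and z_iHx is ordinary for all i < j.

For i < i′ ≤ j, the suffix A^{j−i′}Hx shows that z_i and z_{i′} are incompatible. Hence z₀, z₁, … are promoted until one of them, at the latest z_j, is merged into g₀. The word z_j then leads to g₀. By (F2) it has been followed by H, so by (A3) the state g₀ emits H with positive probability. Every run of 𝓜_N emits H or reaches g₀, where its only other option is the loop. Thus ◇H has probability one.

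We may estimate the probability of (F1) and (F2) in the Poisson model, as follows. Let z_{i₀} be the first z_i of mass at most N^{1/3}. By Le Cam's inequality, the law of its subtree is within Nπ(z_{i₀})² ≤ N^{−1/3} of its Poisson law in total variation. The words x used below have bounded length. For i < i₀ there are thus O(log N) relevant nodes z_iHx, each of mass at least cN^{1/3}. With high probability all of them are ordinary.

*Positive probability.* Let j be the first index with m(z_j) ≤ 1, so that m(z_j) ≥ μ. Fix an integer n > n₀²/θ². With probability bounded away from zero, the sampled words through z_j are exactly n₀ copies of z_jHH and n copies of z_jA. Then (F1) holds and z_jH is extreme. Independently, by Lemma 2, all z_iH with i < j are ordinary with probability bounded away from zero. This proves (3) for 𝓓.

*Probability close to one.* Now let ξ be small, and let j be the first index with m(z_j) ≤ ξ^{−3/2}. In the rest of the argument for 𝓓, constants do not depend on ξ.

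Condition (F1) holds unless c(z_iH) ≥ θ√n(z_i) > 0 for some i ≥ j. We apply Markov's inequality conditionally on n(z_i), and then Jensen's inequality. This bounds the probability that (F1) fails by

$$\sum_{i\ge j}\frac{\xi\sqrt{m(z_i)}}{\theta}\le C\xi^{1/4}.$$

We have m(z_jH) ≥ cξ^{−1/2}. Let k be maximal with m(z_jH)((1−λ)/3)^k ≥ 1. For each x ∈ {H,T}^k, the node z_jHx has between 1−λ and 3 expected observations. It is therefore extreme with probability bounded away from zero, and by Lemma 2 the word x witnesses (F2) with probability at least a constant ρ > 0. These 2^k events are independent, since all the nodes z_iHx form an antichain. So (F2) fails with probability at most (1−ρ)^{2^k}. As ξ → 0, k tends to infinity uniformly in N, which proves the last claim.

*The model 𝓦.* Let z_i be the node reached by waiting i times, and let j be the first index with m(z_j) ≤ 1. The same Poisson approximation applies. With probability bounded away from zero, the words through z_j are exactly n₀ copies of z_j(*toss* H), and all pairs (z_i, *toss*) with i < j are ordinary. As before, z₀, …, z_j are pairwise incompatible. They are the only nodes labeled A, so all are red and keep their own counts. The scheduler that waits j times and then tosses reaches H with probability one in 𝓜_N.

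*Infinitely many errors.* By (3), the estimate equals 1 for infinitely many N with positive probability. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage zero–one law. □

## 5 Conclusion

We have shown that ALERGIA at a fixed non-resonant level retains the growth exponent of the prefix tree for every strongly connected system with a random transition. The overfitting is harmless for bounded-horizon properties and for visibly terminating systems. Without visible termination, it can turn an unlikely event into a certain one, however much data is available.

The results are asymptotic, and their constants depend on ε. Theorem 1 does not cover the slot machine experiments of Mao et al. (2016), where the live states are not strongly connected and traces are recorded until termination. It does suggest that the smaller exponents measured there describe a transient regime. We leave open whether all LTL estimates converge at a fixed level for strongly connected chains, and whether the order N^α/log N extends beyond balanced models.

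## Appendix: Growth of the learned model

### Overview

Throughout, 𝓜 is branching. We first count nodes by weight and prove the upper bound. We then show that live nodes of large mass are pairwise incompatible. The last step excludes the possibility that a red node with little data absorbs many of them.

### Counting nodes

A possible word from q is *live* if it ends in a live state.

**Lemma 3** *Let q be live and t ∈ (0,1]. The following hold for live words from q.*

1. *At most Ct^{−α} of them have weight in ((1−λ)t, t].*
2. *Θ(t^{−α}) of them have weight at least t. For fixed s > α, the sum of π_q(x)^s over those of weight below t is O(t^{s−α}).*
3. *For every live q′, there is an antichain of at least ct^{−α} of them that end in q′ and have weights in [ct, t].*

*Proof* Let f be a positive vector with W_α f = f. The quantity π_q(x)^α f(qx) equals the sum of the same quantity over the live one-letter extensions of x. Its sum over an antichain is therefore at most f(q). The words in (1) form an antichain, which proves (1). Summing geometric series gives the upper bounds in (2).

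Let X be the set of prefix-minimal live words of weight below t. It is finite and meets every infinite live path, so its sum is exactly f(q). Its weights lie in [μt, t), and hence |X| ≥ ct^{−α}. The parents of these words give the lower bound in (2). Extending each word of X by a shortest path to q′ gives (3). □

Since Pr(w ∈ T_N) is of order min(1, m(w)), the expected number of live nodes in T_N is Θ(N^α).

### The upper bound

**Lemma 4** *E|𝓜_N| = O(N^α/log N).*

*Proof* The *profile* of a live node w ∈ T_N consists of q(w) and the counts c(wxℓ), for all live wx ∈ T_N and all letters ℓ. Nodes with the same profile are compatible, so live red nodes have distinct profiles. At most |Q| red nodes are dead.

Put

$$\Lambda(w)=\sum_{x:\ wx\text{ live}}\log_2(1+c(wx)).$$

A depth-first listing of the counts encodes the profile in CΛ(w) bits. For B = c log N with c small enough, there are thus O(N^{α/2}) profiles with Λ ≤ B. It remains to count the live nodes with Λ > B.

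If m(w) < 1, we use Λ(w) ≤ Σ_x c(wx). Each sampled word through w contributes a geometric variable to this sum. Hence EΛ(w)² ≤ Cm(w).

If m(w) ≥ 1, we split Λ(w) into two kinds of terms. Each live z = wx with m(z) ≥ 1 contributes a term of L² norm at most C(1 + log m(z)). Each prefix-minimal live descendant of mass below 1 contributes its own Λ, of L² norm at most C. Minkowski's inequality and Lemma 3(1) give EΛ(w)² ≤ Cm(w)^{2α}.

By Markov's inequality for Λ² and Lemma 3(2), with w ranging over live nodes,

$$\sum_w\Pr(\Lambda(w)>B)\le\#\{w:m(w)\ge B^{1/\alpha}\}+\frac C{B^2}\Big(\sum_{m(w)<B^{1/\alpha}}m(w)^{2\alpha}+\sum_{m(w)<1}m(w)\Big)=O(N^\alpha/B).\qquad\square$$

### Nodes of large mass

Let K = (C₀ log N)^{1/α}, where C₀ is a sufficiently large constant. Note that K/log N → ∞.

**Lemma 5** *With high probability the following hold.*

1. *If m(w) < K, then c(w) ≤ 2K. If m(w) ≥ C log N, then for all a and σ we have n(w,a) ≥ c·m(w) and*
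$$|\hat p(w,a,\sigma)-\delta(q(w),a,\sigma)|\le C\sqrt{\log N/m(w)}.$$
2. *No live node of mass at least K is compatible with another node of mass at least K.*

*Proof* We show that the failure probability in the Poisson model is O(1/N). By (1), there are O(N) nodes of mass at least 1. Chernoff bounds and a union bound give the first statement for these nodes. Every other node inherits its bound on c(w) from an ancestor of mass in [1,K).

Let u ≠ v have the same label and masses m(u) ≥ m(v) ≥ K. If their states differ, then they are incompatible by minimality and the first statement.

Suppose that both have the live state q. Fix two incomparable live words from q. For at least one of them, say y, the nodes uy and vy are incomparable. This is clear if u and v are incomparable. Otherwise v = ur for a nonempty word r, and uy is a prefix of vy only if y is a prefix of rrr⋯. That cannot hold for both words.

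Fix a state q* and an input a* with two possible outputs. By Lemma 3(3), there is an antichain X of at least cK^α words x with q(vyx) = q* and c ≤ m(vyx) ≤ 1. The subtrees at all the nodes uyx and vyx are independent.

For each x ∈ X, we have n(uyx,a*) ≥ n₀ with probability bounded away from zero. In that case some possible output σ has frequency at most 1/2 there. With conditional probability bounded away from zero, the pair (vyx,a*) has exactly n₀ observations, all equal to σ. This violates (2).

Hence u and v are compatible with probability at most exp(−cK^α) = N^{−cC₀}, where c does not depend on C₀. A union bound over O(N²) pairs completes the proof. □

Let u₀ be the first live node of mass below K. It does not depend on the data.

**Lemma 6** *With high probability, every live node preceding u₀ is red.*

*Proof* Assume the conclusions of Lemmas 1 and 5, and let v be the first exception. Its proper ancestors are red, so it is merged into a red node u that precedes it. If u is live, then m(u) ≥ K by the choice of u₀. If u is dead, then it has bounded length by Lemma 1(2), and again m(u) ≥ K. This contradicts Lemma 5(2). □

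In a balanced model, all live nodes of mass at least K precede u₀. There are at least c(N/K)^α of them, which proves Theorem 1(3).

### Nodes of small mass

In an unbalanced model, nodes of small mass can be processed before most nodes of large mass. We show that a small node that could absorb a large one is also compatible with some node covered by Lemma 6. It therefore cannot be red.

**Lemma 7** *Let ε be non-resonant and η ∈ (0,1). With high probability, every live node of mass at least N^η is red.*

*Proof* Call a node *small* if its mass is below K. Constants may depend on η.

*Step 1: reference nodes.* Let y be the shortest prefix of u₀ with m(y) ≤ N^{η/2}. Then m(y) ≥ μN^{η/2}, and so |u₀| − |y| ≥ c log N. For each live state q, apply Lemma 3(3) at q(y) with t = (log N)^{−3/α}. This gives an antichain R_q of at least c(log N)³ descendants of y with state q.

For large N, their masses lie in [N^{η/3}, N^{η/2}]. They extend y by O(log log N) letters, and hence precede u₀. By Lemma 6, with high probability they are all red.

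*Step 2: small nodes have few long continuations.* Let h = ⌊η log N/(6 log(1/μ))⌋. Possible words of length at most h have weight at least N^{−η/6}.

In the Poisson model, the number of sampled words that extend a small node u by at least h letters has mean m(u)(1−λ)^h. It exceeds an integer J with probability at most m(u)(K(1−λ)^h)^J. By (1), we can choose a constant J such that, with probability 1 − O(1/N), no small node has more than J such words.

*Step 3: a node that can absorb has slack.* Call u *q-typical* if it has the label of q and

$$|\hat p(ux,a,\sigma)-\delta(qx,a,\sigma)|\le\theta/\sqrt n-\gamma(n) \tag{4}$$

for all x, a, σ with π_q(x) ≥ N^{−η/2} and n = n(ux,a) > 0.

Assume the conclusions of Lemma 5. Let a small node u be compatible with a node v that has state q and mass at least N^η. For x as above we have m(vx) ≥ N^{η/2}. By (2) and Lemma 5(1), the left-hand side of (4) is less than θ/√n + N^{−η/5}. Since n ≤ 2K, we have γ(n) > N^{−η/5} for large N. Non-resonance now forces (4). Thus u is q-typical.

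*Step 4: a typical node is compatible with a reference node.* We work in the Poisson model. Condition on the subtree of a small node u ∈ T_N. Suppose that u is q-typical, that c(u) ≤ 2K, and that u satisfies the bound of Step 2. Let v ∈ R_q be incomparable with u. We claim that v is compatible with u with probability at least a constant ρ > 0.

Let S be the set of words x that are possible from q and satisfy ux ∈ T_N. Only these words can give rise to a test in (2). For a large constant m₀, let

$$S^+=\{x\in S: m(vx)\ge m_0\},$$

and let F be the set of prefix-minimal elements of S∖S⁺. Words in S⁺ have weight at least N^{−η/2}, so (4) applies to them. Words x ∈ S with |x| ≤ h satisfy m(vx) ≥ N^{η/6}. All words in F are therefore longer than h, and |F| ≤ J.

Let G be the event that both of the following hold.

- For all x ∈ S⁺, a and σ with n(ux,a) > 0 and n(vx,a) > 0, we have |p̂(vx,a,σ) − δ(qx,a,σ)| ≤ γ(n(ux,a)).
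- Σ_{x∈F} c(vx) ≤ 4Jm₀.

The second condition fails with probability at most 1/4, by Markov's inequality. For the first, we average Hoeffding's inequality over the Poisson count n(vx,a). For given x and a, the failure probability is at most

$$C\exp\big(-c\,\gamma(n(ux,a))^2\,m(vx)\big).$$

There are at most 2Kh words in S shorter than h. They have n(ux,a) ≤ 2K and m(vx) ≥ N^{η/6}, so together they contribute o(1). The other words have n(ux,a) ≤ J and lie on at most J paths, along which the masses decrease geometrically. They contribute at most

$$CJ\sum_{i\ge0}\exp\big(-c\,\gamma(J)^2m_0(1-\lambda)^{-i}\big),$$

which is below 1/8 if m₀ is large. Hence Pr(G) ≥ 1/2 for large N.

On G, inequality (4) shows that all tests at words in S⁺ are passed. The event G does not depend on what the sampled words do after reaching a node vx with x ∈ F. Given G, all of them stop there with probability at least λ^{4Jm₀}, and then no further test applies. This proves the claim with ρ = λ^{4Jm₀}/2.

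At most one member of R_q is an ancestor of u, and none is a descendant. The remaining members have independent subtrees. Thus u is incompatible with all of them with conditional probability at most (1−ρ)^{|R_q|−1}. We multiply by Pr(u ∈ T_N) ≤ m(u) and sum over u and q. By (1), the total is O(1/N).

*Step 5: conclusion.* For a sample of size N, the conclusions of Steps 1–4 and of Lemma 5 all hold with high probability. Suppose that they do, and let v be the first live node of mass at least N^η that is not red. Its proper ancestors are red, so it is merged into a red node u. By Lemma 5(2), u is small. By Step 3 it is q(v)-typical, and by Step 4 it is compatible with a member of R_{q(v)}. That node is red and different from u, contradicting (A1). □

By Lemma 3(2), there are at least cN^{α(1−η)} live nodes of mass at least N^η. Together with Lemma 4, this proves Theorem 1(2).
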